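# Secret-Key Generation from Discrete Identifiers with Many Antennas: The Capacity Exponent under Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider secret-key generation from a finite-alphabet identifier that an encoder, a decoder, and an eavesdropper (Eve) observe through $\lceil\sigma n\rceil$, $n$, and $\lceil\rho n\rceil$ antennas, respectively. The antennas of each party are conditionally independent and identical, and the channels to the decoder and Eve are unknown members of finite sets. We assume that the channel matrices have positive entries and distinct rows, but we assume no ordering between them. For fixed positive storage and privacy-leakage rates, we determine the exact exponent in $n$ of the secret-key capacity for almost every $(\sigma,\rho)$. The exponent is the value of an optimization problem whose dimension does not depend on $n$, and the known outer bound is tight on this scale. In the interior of the set where the exponent is infinite, the capacity is exactly zero for all large $n$. Whether this happens can depend on the number of enrollment antennas.

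**Index Terms**—Compound channels, key generation, large deviations, multiple outputs, noisy enrollment, PUFs.

## I. Introduction

A device can be authenticated with a key derived from a physical identifier, such as the response of a physical unclonable function (PUF). At enrollment, an encoder measures the identifier and produces a key and public helper data. A decoder later recovers the key from the helper data and its own measurement. Eve also measures the identifier and reads the helper data. Each party can improve its measurement by adding antennas or by repeating the readout.

### A. Motivations

Yachongka and Chou [1] formulated this problem with multiple antennas and uncertain channels. For a scalar Gaussian identifier with noiseless enrollment, they found the capacity region. It depends on the antennas only through the decoder's smallest power gain and Eve's largest one.

For discrete identifiers, their inner and outer bounds differ. Both involve an optimization whose size grows with the number of enrollment antennas. The effect of the antennas is therefore not visible, even for known channels.

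In the discrete case, the decoder and Eve both learn the identifier as their arrays grow, so the key rate tends to zero. We ask how fast it does so, and when it is exactly zero. The answer gives the growth rate of the number of identifier symbols needed per key bit.

### B. Related Work

The generated-secret (GS) and chosen-secret (CS) models go back to [2]. For known channels, the one-way key capacity was found in [3], and the key–storage–leakage regions with side information at Eve in [4]. Multiple measurements of an identifier were studied in [5]. Compound sources and compound wiretap channels were treated in [6] and [7], with single-letter capacities under degradedness assumptions.

The closest result on many observations is due to Rameshwar and Weinberger [8]. They show that the conditional entropy of a symbol given $n$ views decays at the rate of the smallest Chernoff information. Their setting has no secrecy constraint, and its input distribution does not change with $n$.

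For noiseless enrollment and known channels, the key capacity vanishes exactly when Eve's channel is less noisy than the decoder's [9]. This order has differential characterizations [10], [11], which motivate our use of mean-square errors. The stronger order of degradedness was studied for many observations in [12] and [13]. Such comparisons do not give the size of a positive capacity. With noisy enrollment, the capacity can also vanish when Eve is not less noisy, as Section III-C shows. Chernoff information and the selection of rare events appear in positivity criteria for interactive key agreement [14].

We are not aware of an earlier formula for the capacity exponent, even with known channels and noiseless enrollment.

### C. Main Challenges and Contributions

The first difficulty is that the encoder can publicly select positions at which the identifier has an exponentially unbalanced distribution. Estimates must hold uniformly over all distributions that it can produce.

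The second difficulty is cancellation. The key rate is a difference of two information quantities whose leading terms can coincide, so separate large-deviation estimates do not determine it. We instead convert an estimator of the decoder into an estimator for Eve. The tool is a weighted graph on the identifier alphabet that describes, up to polynomial factors, the smallest variance of a statistic with prescribed conditional means.

Under the assumptions of Section I-D, our contributions are as follows.

- We determine the capacity exponent of the GS and CS models with noisy enrollment and compound channels, for almost all antenna ratios and all fixed positive storage and privacy-leakage rates.
- We show that the outer bound of [1] has the same exponent at these ratios. One ternary auxiliary variable per pair of states suffices to attain it.
- We show that the capacity is exactly zero for large arrays beyond a critical ratio of Eve's antennas. We give the exponent in closed form for small enrollment ratios, apart from ties, and an example in which enrollment antennas turn zero capacity into positive capacity.

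### D. Modeling Assumptions

All alphabets and both sets of states are finite. Given the identifier, the antennas of one party are independent and share one channel matrix. Every such matrix has positive entries and pairwise distinct rows. The blocklength tends to infinity before the number of antennas does.

### E. Notation and Paper Organization

Logarithms are natural, and $e^{-\infty}=0$. The rows of a channel $W$ are denoted by $W_x$. Expectation and variance given $X=x$ are $\mathbb E_x$ and $\mathrm{Var}_x$.

We write $A\lesssim B$ if $A\le n^cB$ for some constant $c$ and all large $n$, and $A\approx B$ if also $B\lesssim A$. The letter $c$ denotes positive constants that may change from line to line. In the converse proof, the constants and the meaning of "large" depend only on the source, the channels, and the antenna ratios.

Section II defines the problem, Section III states the results, and Section IV concludes. The main proofs are in the appendices.

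## II. Problem Statement

The identifier $X^N$ is i.i.d. according to $P_X$, which has full support on an alphabet $\mathcal X$ of size $m\ge2$. Each symbol $X$ produces three observations.

- The encoder sees $\tilde{\mathbf X}$, consisting of $\lceil\sigma n\rceil$ outputs of a channel $\tilde W$.
- In state $k\in\mathcal K$, the decoder sees $\mathbf Y_k$, consisting of $n$ outputs of $W^{(k)}$.
- In state $l\in\mathcal L$, Eve sees $\mathbf Z_l$, consisting of $\lceil\rho n\rceil$ outputs of $T^{(l)}$.

The states are constant over the block and unknown to the encoder and decoder. The value $\sigma=\infty$ stands for noiseless enrollment, $\tilde{\mathbf X}=X$.

**Definition 1 (GS and CS models).** In the GS model, the encoder maps $\tilde{\mathbf X}^N$ to a key $S\in\mathcal S$ and helper data $J\in\mathcal J$. In the CS model, $S$ is uniform and independent of the source, and the encoder maps $(\tilde{\mathbf X}^N,S)$ to $J$. In both models, the decoder maps $(\mathbf Y_k^N,J)$ to $\hat S_k$.

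**Definition 2 (Capacity).** A tuple $(R_S,R_J,R_L)$ is achievable if, for every $\delta>0$ and all large $N$, some code satisfies

$$\max_k\mathbb P\{\hat S_k\ne S\}\le\delta,\qquad H(S)+N\delta\ge\log|\mathcal S|\ge N(R_S-\delta),\qquad \log|\mathcal J|\le N(R_J+\delta),\tag{1}$$

$$\max_l I(S;J,\mathbf Z_l^N)\le N\delta,\qquad \max_l I(X^N;J|\mathbf Z_l^N)\le N(R_L+\delta).\tag{2}$$

We fix $R_J,R_L>0$ and let $C_n$ be the supremum of the achievable $R_S$. All statements below hold for both models.

## III. Main Results

### A. Inner and Outer Bounds

For a pair of states, define

$$C_n^{kl}=\max_{V-U-\tilde{\mathbf X}-X-(\mathbf Y_k,\mathbf Z_l)}\ I(U;\mathbf Y_k|V)-I(U;\mathbf Z_l|V).\tag{3}$$

We use two known facts. First, $C_n\le\min_{k,l}C_n^{kl}$ [1, Prop. 2]. Second, if $(k,l)$ is the only pair of states, then the GS model achieves the key rate $C_n^{kl}$ with a storage rate of at most $H(\tilde{\mathbf X})$ [4, Th. 3], [1, Cor. 1].

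**Proposition 1 (Reduction to one pair).** There is a constant $c>0$, independent of $n$, such that

$$\frac cn\min_{k,l}C_n^{kl}\le C_n\le\min_{k,l}C_n^{kl}.\tag{4}$$

*Proof:* See Appendix A. Codes for the individual pairs are combined by the standard AND/OR construction of secret sharing [15]. ∎

### B. Capacity Exponent

Consider an array of $\lceil\omega n\rceil$ antennas with channel $W$. For a distribution $Q$ on the outputs of one antenna, put $d_x(Q)=\omega D(Q\|W_x)$. A *cut* is a nonempty proper subset $\mathcal A$ of $\mathcal X$. For $t\in\mathbb R^m$, define

$$a_{xu}(t)=\min_Q\max\{t_x+d_x(Q),\,t_u+d_u(Q)\},\qquad a_{\mathcal A}(t)=\min_{x\in\mathcal A,\,u\notin\mathcal A}a_{xu}(t),\tag{5}$$

$$\varphi_x(t)=\max_Q\Big\{\min_{u\in\mathcal X}\,[t_u+d_u(Q)]-2d_x(Q)\Big\}.\tag{6}$$

The superscript $Y$ refers to $(W,\omega)=(W^{(k)},1)$, and the superscript $Z$ to $(T^{(l)},\rho)$.

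For the encoder, put $\tilde d_x(Q)=\sigma D(Q\|\tilde W_x)$. Let $\mathcal D_\sigma$ be the set of $t\in\mathbb R_+^m$ such that, for every $x$, some $Q$ satisfies

$$\tilde d_x(Q)\le t_x\qquad\text{and}\qquad t_u-t_x\le\tilde d_u(Q)-\tilde d_x(Q)\quad\text{for all }u.\tag{7}$$

Set $\mathcal D_\infty=\mathbb R_+^m$.

**Definition 3 (Witnesses).** For a pair $(k,l)$ and $t\in\mathcal D_\sigma$:

- $(t,\mathcal A)$ is a *cut witness* if $a^Z_{\mathcal A}(t)<a^Y_{\mathcal A}(t)$. Its value is $a^Z_{\mathcal A}(t)$.
- $(t,x)$ is a *symbol witness* if $\varphi^Z_x(t)<\varphi^Y_x(t)$. Its value is $2t_x-\varphi_x^Y(t)$.

Let $E_{kl}(\sigma,\rho)$ be the infimum of the values of all witnesses, with $\inf\emptyset=\infty$, and let

$$E(\sigma,\rho)=\max_{k,l}E_{kl}(\sigma,\rho).\tag{8}$$

The function $E$ is nonincreasing in $\sigma$ and nondecreasing in $\rho$ (Appendix B-A).

**Theorem 1 (Capacity exponent).** Under the assumptions of Section I-D, let $\sigma\in(0,\infty]$, $\rho\in(0,\infty)$, and $0<\varepsilon<\min\{\sigma,\rho\}$. For all sufficiently large $n$,

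$$e^{-n[E(\sigma-\varepsilon,\,\rho+\varepsilon)+\varepsilon]}\le C_n\le\min_{k,l}C_n^{kl}\le e^{-n[E(\sigma+\varepsilon,\,\rho-\varepsilon)-\varepsilon]}.\tag{9}$$

Consequently,

$$\lim_{n\to\infty}-\frac1n\log C_n=E(\sigma,\rho)\tag{10}$$

for Lebesgue-almost every $(\sigma,\rho)$. For $\sigma=\infty$, (10) holds for all but countably many $\rho$.

*Proof:* The bounds (9) are proved in Appendix B. On each line $\sigma+\rho=\text{const}$, and on the line $\sigma=\infty$, the function $E$ is monotone. Hence, the two exponents in (9) tend to $E(\sigma,\rho)$ as $\varepsilon\downarrow0$ at all but countably many points of the line. Their limits are semicontinuous functions of $(\sigma,\rho)$, so Fubini's theorem gives (10) almost everywhere. ∎

The formula can be read as follows. The encoder selects positions so that symbol $x$ occurs and is selected with probability about $e^{-nt_x}$. The set $\mathcal D_\sigma$ describes the selections that its antennas permit.

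At a cut witness, the decoder decides whether $X\in\mathcal A$ more reliably than Eve, and the key rate is of the order of Eve's error probability. At a symbol witness, $x$ is so rare that Eve almost never recognizes it. The decoder may fail to recognize it too, but it lowers the mean-square error of $\mathbf 1\{X=x\}$ by exponentially more than Eve does. The converse shows that no other strategy improves the exponent.

**Corollary 1 (Critical antenna ratio).** Let $\rho^*(\sigma)=\sup\{\rho:E(\sigma,\rho)<\infty\}$, and let $\rho^*(\sigma\pm)$ be its one-sided limits, with $\rho^*(\infty\pm)=\rho^*(\infty)$. If $\rho<\rho^*(\sigma-)$, then $C_n>0$ for all large $n$. If $\rho>\rho^*(\sigma+)$, then $C_n=0$ for all large $n$.

*Proof:* For small $\varepsilon$, the left side of (9) is positive in the first case, and the right side is zero in the second. ∎

Let $c_{\mathcal A}(W)$ be the smallest Chernoff information between rows $W_x$ and $W_u$ with $x\in\mathcal A$ and $u\notin\mathcal A$. Then $a_{\mathcal A}(0)=\omega c_{\mathcal A}(W)$.

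**Corollary 2 (Small enrollment ratio).** Suppose that $\rho\,c_{\mathcal A}(T^{(l)})\ne c_{\mathcal A}(W^{(k)})$ for all $k,l,\mathcal A$. For every sufficiently small $\sigma>0$,

$$\lim_{n\to\infty}-\frac1n\log C_n=\max_{k,l}\ \min_{\mathcal A:\ \rho c_{\mathcal A}(T^{(l)})<c_{\mathcal A}(W^{(k)})}\rho\,c_{\mathcal A}(T^{(l)}).\tag{11}$$

If one of the minima is over the empty set, then $C_n=0$ for all large $n$.

*Proof:* By (7), the coordinates of any $t\in\mathcal D_\sigma$ differ by $O(\sigma)$. For small $\sigma$, taking $Q=T^{(l)}_x$ in (6) gives $\varphi^Z_x=t_x\ge\varphi_x^Y$, so there is no symbol witness. Also, $(t,\mathcal A)$ is a cut witness exactly when $(0,\mathcal A)$ is, and $t=0$ gives the smallest value. Thus $E$ equals the right side of (11) in a neighborhood of $(\sigma,\rho)$, and (9) applies. ∎

**Remark 1.** For $\sigma=\infty$, the secrecy capacity $\max_{P_{UX}}[I(U;\mathbf Y_k)-I(U;\mathbf Z_l)]$ of the corresponding wiretap channel lies between $C_n^{kl}$ and $C_n^{kl}/\min_xP_X(x)$. Indeed, any input distribution can be made the conditional law of $X$ on an event of probability $\min_xP_X(x)$. Theorem 1 therefore also gives the exponent of that capacity for all but countably many $\rho$.

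### C. Numerical Example

Let $X$ be binary. Let the encoder and decoder have binary symmetric channels with crossover probability $0.3$. Let Eve have crossover probability $0.01$ and $\rho=0.1$. The error exponents for estimating $X$ are about $0.087$ at the decoder and $0.161$ at Eve, so Eve knows the identifier exponentially better. Put $L=\log(7/3)$.

For $\sigma=0.15$, (7) gives $|t_0-t_1|\le\sigma L<0.128$. Therefore,

$$a_{01}^Z(t)\ge\tfrac12(t_0+t_1)+0.161>\max\{t_0,t_1\}+0.088\ge a_{01}^Y(t).$$

Moreover, $\rho D(T_0\|T_1)>0.45$ gives $\varphi_x^Z=t_x$. There is no witness at these or nearby parameters, so $C_n=0$ for all large $n$.

For $\sigma=3$, take $t=(L,0)$. It lies in $\mathcal D_{2.5}$, because $D(\tilde W_1\|\tilde W_0)=0.4L$. From (6),

$$\varphi_0^Y=\log\Big(\frac{0.7^2}{0.3}+\frac{0.3^2}{0.7}\Big)>0.566,\qquad \varphi_0^Z\le0.1\log\Big(\frac{0.99^2}{0.01}+\frac{0.01^2}{0.99}\Big)<0.459.$$

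This is a symbol witness, and $C_n\ge e^{-1.13n}$ for all large $n$. The decoder and Eve are unchanged, so the additional enrollment antennas alone make key generation possible.

## IV. Concluding Remarks and Future Directions

For positive channel matrices with distinct rows and almost all antenna ratios, we determined the secret-key capacity of the discrete compound model to first order in the exponent. On this scale, channel uncertainty costs only the passage to the worst pair of states.

We have not determined the capacity region for a fixed number of antennas, or the exponent at discontinuities of $E$. Channels with zero entries also remain open, as does the trade-off when $R_J$ and $R_L$ decay exponentially with $n$.

## Appendix A: Proof of Proposition 1

Only the lower bound needs proof. Let $R=\min_{k,l}C_n^{kl}\le\log m$ and $\theta\in(0,1]$. Reserve disjoint segments of length $\lfloor\theta N/(|\mathcal K||\mathcal L|)\rfloor$, one for each pair of states.

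*Encoding:* On segment $(k,l)$, use a GS code of key rate $R$ designed for that pair. It produces a key $S_{kl}$ and helper data $J_{kl}$. After reduction modulo the smallest key-alphabet size, all keys lie in a common group $\mathbb Z_M$ and retain their uniformity and secrecy.

Put $S_k=\sum_lS_{kl}$ and $S=S_1$. Publish all $J_{kl}$, the differences $S_k-S_1$, and a hash of $S$ of length $\lceil\sqrt N\rceil$ bits. In the CS model, also publish the sum of $S$ and the chosen key.

*Analysis of Error Probability:* For each $k'$, the decoder applies the decoders of the segments $(k',l)$, $l\in\mathcal L$, and obtains a candidate for $S$. It outputs a candidate that matches the hash. The candidate for the true state is correct with probability tending to one. For a uniformly random hash function, some wrong candidate matches with probability at most $|\mathcal K|2^{-\sqrt N}$. By averaging, one hash function works for all states.

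*Analysis of Uniformity and Secrecy:* Fix $l$, and condition also on the encoder's observations in all segments $(k,l')$ with $l'\ne l$. Independence of the segments gives

$$H\big((S_k)_k\,\big|\,(J_{kl'})_{k,l'},\mathbf Z_l^N\big)\ge\sum_kH(S_{kl}|J_{kl},\mathbf Z_l^N)\ge|\mathcal K|\log M-o(N).$$

The differences and the hash remove at most $(|\mathcal K|-1)\log M+o(N)$. Hence, the entropy of $S$ given Eve's information is $\log M-o(N)$. This proves uniformity and secrecy, and also the secrecy of the one-time pad in the CS model.

*Analysis of Storage and Privacy Leakage:* Both rates are at most $\theta(H(\tilde{\mathbf X})+\log m)=\theta\,O(n)$. Thus $\theta=c/n$ meets both constraints, and the key rate is $\theta R/(|\mathcal K||\mathcal L|)$. ∎

## Appendix B: Proof of Theorem 1

By Proposition 1, it suffices to bound $C_n^{kl}$ for one pair. We drop the state indices from the channels and observations.

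### A. Preliminaries

Let $\omega'<\omega$, and let primes denote quantities computed with $\omega'$. Given $x$ and $Q'$, put $Q=(\omega'Q'+(\omega-\omega')W_x)/\omega$. Since $d_u-d_x$ is linear in $Q$,

$$d_u(Q)-d_x(Q)=d'_u(Q')-d'_x(Q')+(\omega-\omega')D(W_x\|W_u).\tag{12}$$

The identity $d'_x(Q')=d_x(Q)+\omega'D(Q'\|Q)+(\omega-\omega')D(W_x\|Q)$ gives

$$d_x(Q)\le d'_x(Q')-\omega'D(Q'\|Q).\tag{13}$$

We can rewrite (6) as

$$\varphi_x=\max_Q\Big\{\min_u\,[t_u+d_u(Q)-d_x(Q)]-d_x(Q)\Big\}.\tag{14}$$

By (12)–(14), $\mathcal D_\sigma$ grows with $\sigma$, and $\varphi_x$ is nondecreasing in $\omega$. Clearly $a_{xu}$ is nondecreasing in $\omega$. This proves the monotonicity of $E$.

Let $\pi(x)$ be a minimizer of $t_u+d_u(W_x)$ over $u\in\mathcal X$. It may equal $x$. Taking $Q=W_x$ or $u=x$ in (6), we obtain

$$t_{\pi(x)}+d_{\pi(x)}(W_x)\le\varphi_x\le t_x\le a_{xu}.\tag{15}$$

Let $P_x(\mathbf y)$ be the law of the whole array output given $x$. For weights $q_x=e^{-nt_x}$, which need not sum to one, the method of types [16] gives

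$$\sum_{\mathbf y}\min\{q_xP_x(\mathbf y),q_uP_u(\mathbf y)\}\approx e^{-na_{xu}},\qquad F_x:=\sum_{\mathbf y}\frac{P_x(\mathbf y)^2}{\sum_uq_uP_u(\mathbf y)}\approx e^{n\varphi_x}.\tag{16}$$

These estimates are uniform in $t\in\mathbb R^m$. Indeed, there are polynomially many types, type $Q$ has probability $\approx e^{-nd_x(Q)}$ under $x$, and rounding $Q$ to a type changes each $d_x(Q)$ by $O(\log n/n)$. They remain valid if a bounded number of antennas is removed.

For a real statistic $g$ of the array output and $f\in\mathbb R^m$, define

$$\Gamma(g)=\sum_xq_x\mathrm{Var}_x\,g,\qquad \mathrm{mmse}(q,f)=\min_g\Big\{\sum_xq_x(\mathbb E_xg-f_x)^2+\Gamma(g)\Big\}.\tag{17}$$

The minimizer is the posterior mean of $f_X$, and $\mathrm{mmse}$ is homogeneous of degree one in $q$. Write $p_{\mathcal A}=\sum_{x\in\mathcal A}q_xP_x$. Direct calculation and (16) give

$$\mathrm{mmse}(q,\mathbf 1_{\mathcal A})=\sum_{\mathbf y}\frac{p_{\mathcal A}\,p_{\mathcal A^c}}{p_{\mathcal A}+p_{\mathcal A^c}}\approx e^{-na_{\mathcal A}},\qquad \mathrm{mmse}(q,\mathbf 1_{\{x\}})=q_x-q_x^2F_x.\tag{18}$$

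### B. Achievability Proof

Fix a witness for $(\sigma-\varepsilon,\rho)$ with value $E_1$. For a symbol witness $(t,x)$, put $\mathcal A=\{x\}$. Let $q=e^{-nt}$, and let $q(s)$ be obtained by multiplying the coordinates in $\mathcal A$ by $s$. By (16), (18), and the strict inequality in Definition 3,

$$\mathrm{mmse}^Z(q(s),\mathbf 1_{\mathcal A})-\mathrm{mmse}^Y(q(s),\mathbf 1_{\mathcal A})\gtrsim e^{-nE_1}\qquad\text{uniformly in }s\in[1,3].\tag{19}$$

*Test Channel:* For each $x$, take the distribution in (7) for $\sigma-\varepsilon$, apply (12) and (13) to pass to $\sigma$, and round to a type. Let $\mathcal T_x$ be its type class, and let $p_{ux}=\mathbb P\{\tilde{\mathbf X}\in\mathcal T_x|X=u\}$. Then

$$p_{xx}\gtrsim q_x,\qquad B_{ux}:=\frac{q_x\,p_{ux}}{q_u\,p_{xx}}\le e^{-cn}\quad(u\ne x).$$

For $\sigma=\infty$, the same holds with $\mathcal T_x=\{x\}$. Since $B_{xx}=1$, the matrix $B$ tends to the identity. For $s\in\{1,3\}$ and large $n$, the system

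$$\sum_xB_{ux}\lambda_x(s)=\frac{q_u(s)}{q_uP_X(u)},\qquad u\in\mathcal X,$$

therefore has a positive, bounded solution. Define $U\in\{0,1,3\}$ by

$$\mathbb P\{U=s|\tilde{\mathbf X}\}=\kappa\sum_x\lambda_x(s)\frac{q_x}{p_{xx}}\mathbf 1\{\tilde{\mathbf X}\in\mathcal T_x\},\qquad s\in\{1,3\}.$$

Here $\kappa=n^{-c}$ is small enough that these two probabilities sum to at most one. Then $\mathbb P\{U=s,X=u\}=\kappa q_u(s)$. Let $V=\mathbf 1\{U\ne0\}$.

*Analysis of Secret-Key Rate:* Extend the conditional entropy of $X$ homogeneously by

$$H(q)=-\sum_{x,\mathbf y}q_xP_x(\mathbf y)\log\frac{q_xP_x(\mathbf y)}{\sum_uq_uP_u(\mathbf y)}.$$

Differentiation gives $\frac{d^2}{ds^2}H(q(s))=-s^{-2}\,\mathrm{mmse}(q(s),\mathbf 1_{\mathcal A})$. Put $\Phi(s)=H^Z(q(s))-H^Y(q(s))$. The Markov chain in (3) and $q(1)+q(3)=2q(2)$ yield

$$\begin{aligned}I(U;\mathbf Y|V)-I(U;\mathbf Z|V)&=[H(X|\mathbf Z,V)-H(X|\mathbf Y,V)]-[H(X|\mathbf Z,U)-H(X|\mathbf Y,U)]\\&=\kappa\,[2\Phi(2)-\Phi(1)-\Phi(3)]=-\kappa\,\Phi''(s)\end{aligned}\tag{20}$$

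for some $s\in[1,3]$. By (19), $C_n^{kl}\gtrsim e^{-nE_1}$. We may take $E_1$ arbitrarily close to $E_{kl}(\sigma-\varepsilon,\rho)\le E(\sigma-\varepsilon,\rho+\varepsilon)$. This proves the lower bound in (9), which is trivial if some pair has no witness.

### C. Converse Proof

Put $\sigma'=\sigma+\varepsilon$, $\rho'=\rho-\varepsilon$, and $E_0=E_{kl}(\sigma',\rho')$. From now on, primes on $d$, $a$, $\varphi$, $\pi$, and the quantities in (22) refer to Eve's channel with ratio $\rho'$.

The proof uses four lemmas. Lemma 1 reduces the key rate to a difference of mean-square errors, and Lemma 2 describes variances by a graph. Lemma 3 compares the graphs of the decoder and Eve. Lemma 4 uses Eve's remaining antennas to remove the polynomial losses.

Let $\Theta$ be the type of $\tilde{\mathbf X}$, or $\Theta=X$ if $\sigma=\infty$. It takes $M\lesssim1$ values. Let $\mathcal Q_n$ be the set of weight vectors of the form

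$$q_x=\sum_\vartheta r(\vartheta)\,\mathbb P\{X=x,\Theta=\vartheta\},\qquad 0\le r\le1,$$

and put

$$\Delta_n=\sup_{q\in\mathcal Q_n,\ f\in[0,1]^m}\big[\mathrm{mmse}^Z(q,f)-\mathrm{mmse}^Y(q,f)\big]\ge0.$$

**Lemma 1.** Uniformly in $\gamma\ge0$,

$$C_n^{kl}\lesssim\gamma\Delta_n+e^{-\gamma/8}.\tag{21}$$

*Proof:* The type is sufficient for $X$, so $(V,U)-\Theta-X-(\mathbf Y,\mathbf Z)$ is a Markov chain. Apply the support lemma [16] for each value of $V$, preserving the conditional law of $\Theta$ and the objective in (3). We may then assume that $U\in\{1,\dots,M+1\}$ and that this Markov chain still holds.

Let $G_\gamma=\sqrt\gamma\,\mathbf e_U+\mathbf N$, where $\mathbf e_U$ is a unit coordinate vector and $\mathbf N$ is an independent standard Gaussian vector. The I-MMSE identity [17] states that

$$I(U;G_\gamma|V,\mathbf Y)=\frac12\int_0^\gamma\sum_j\mathbb E\,\mathrm{Var}(\mathbf 1\{U=j\}\mid V,G_s,\mathbf Y)\,ds,$$

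and likewise for $\mathbf Z$.

Fix a value $o$ of $O=(V,G_s)$, and put $f_x=\mathbb P\{U=j|X=x,O=o\}$. Given $O=o$, the channel from $X$ to $\mathbf Y$ is unchanged, and $U-X-\mathbf Y$ is a Markov chain. By orthogonality, the $j$th term given $O=o$ equals

$$\mathbb E[f_X(1-f_X)|O=o]+\mathrm{mmse}^Y(P_{X|o},f).$$

The first summand is the same for $\mathbf Z$.

Next, $P_{X|o}(x)=\sum_\vartheta r_o(\vartheta)\mathbb P\{X=x,\Theta=\vartheta\}$ with $r_o(\vartheta)=P_{\Theta|o}(\vartheta)/P_\Theta(\vartheta)$. By homogeneity, the $j$th term for $\mathbf Z$ exceeds that for $\mathbf Y$ by at most $\Delta_n\sum_\vartheta r_o(\vartheta)$. The expectation of this bound is $M\Delta_n$. Hence,

$$\begin{aligned}I(U;\mathbf Y|V)-I(U;\mathbf Z|V)&\le I(U;G_\gamma|V,\mathbf Z)-I(U;G_\gamma|V,\mathbf Y)+H(U|G_\gamma)\\&\le\tfrac12\gamma M(M+1)\Delta_n+H(U|G_\gamma).\end{aligned}$$

Nearest-neighbor decoding of $U$ from $G_\gamma$ fails with probability at most $Me^{-\gamma/4}$. Fano's inequality gives $H(U|G_\gamma)\lesssim e^{-\gamma/8}$. ∎

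For an array and $t\in\mathbb R^m$, give the edge between distinct symbols $x$ and $u$ the weight

$$w_{xu}=\min\{a_{xu},b_{xu},b_{ux}\},\qquad\text{where}\quad b_{xu}=\max\{\varphi_x,\ t_u+d_u(W_x)\}.\tag{22}$$

**Lemma 2.** The following hold uniformly in $t$, with $q=e^{-nt}$.

(i) Every statistic $g$ satisfies

$$(\mathbb E_xg-\mathbb E_ug)^2\lesssim\Gamma(g)\,e^{nw_{xu}}.\tag{23}$$

(ii) For all $\mu,\nu\in\mathbb R^m$, there is a statistic $g$ with $\mathbb E_xg=\nu_x$ for every $x$ and

$$\Gamma(g)\lesssim\sum_{x\ne u}(\mu_x-\mu_u)^2e^{-na_{xu}}+\sum_x(\nu_x-\mu_{\pi(x)})^2e^{-n\varphi_x}.\tag{24}$$

*Proof:* Let $\mathcal C_x$ be a type class whose type is nearest to $W_x$, and let $\bar g_x$ be the average of $g$ over $\mathcal C_x$. We first show that

$$(\bar g_x-\mathbb E_xg)^2\lesssim F_x\,\Gamma(g).\tag{25}$$

The argument applies the Cauchy–Schwarz step of the Chapman–Robbins bound [18] to one antenna at a time. Let $\mathbf y^{i\to z}$ be $\mathbf y$ with its $i$th entry replaced by $z$, and put

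$$D_i(\mathbf y)=\sum_zW_x(z)\,|g(\mathbf y)-g(\mathbf y^{i\to z})|.$$

Replacing the entries successively by independent copies gives $\mathbb E_x|g-\mathbb E_xg|\le\sum_i\mathbb E_xD_i$. By Cauchy–Schwarz,

$$(\mathbb E_xD_i)^2\le F_x\sum_uq_u\,\mathbb E_uD_i^2.$$

Since $W_x\le cW_u$ entrywise,

$$\mathbb E_uD_i^2\le c\,\mathbb E_u\sum_zW_u(z)\big(g(\mathbf Y)-g(\mathbf Y^{i\to z})\big)^2\le2c\,\mathrm{Var}_u\,g.$$

Thus $\mathbb E_x|g-\mathbb E_xg|\lesssim\sqrt{F_x\Gamma(g)}$. The law $P_x$ is constant on $\mathcal C_x$ and $P_x(\mathcal C_x)\approx1$, so (25) follows.

For (i), the inequality $(g-\alpha)^2+(g-\alpha')^2\ge(\alpha-\alpha')^2/2$ gives

$$\Gamma(g)\ge\tfrac12(\mathbb E_xg-\mathbb E_ug)^2\sum_{\mathbf y}\min\{q_xP_x(\mathbf y),q_uP_u(\mathbf y)\}.$$

By (16), this is (23) with exponent $a_{xu}$. Jensen's inequality on $\mathcal C_x$ also gives

$$\Gamma(g)\ge q_uP_u(\mathcal C_x)(\bar g_x-\mathbb E_ug)^2,\qquad q_uP_u(\mathcal C_x)\approx e^{-n[t_u+d_u(W_x)]}.$$

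Together with (25), this is (23) with exponent $b_{xu}$. The case of $b_{ux}$ is symmetric.

For (ii), let $\hat u(\mathbf y)$ maximize $q_uP_u(\mathbf y)$, except that $\hat u=\pi(x)$ on each $\mathcal C_x$. These classes are disjoint for large $n$. On $\mathcal C_x$, the symbol $\pi(x)$ attains the maximum up to a constant factor. Hence, $g_0=\mu_{\hat u}$ satisfies

$$\Gamma(g_0)\le\sum_xq_x\mathbb E_x(g_0-\mu_x)^2\lesssim\sum_{x\ne u}(\mu_x-\mu_u)^2e^{-na_{xu}}.$$

By (25), we also have $(\mu_{\pi(x)}-\mathbb E_xg_0)^2\lesssim F_x\Gamma(g_0)$.

It remains to correct the means. For $u\ne x$, choose a function of one antenna with mean one under $W_x$ and mean zero under $W_u$. Let $\psi_x$ be the product of these $m-1$ functions, evaluated on different antennas. Let the superscript $\circ$ refer to the remaining antennas, and put

$$h_x=\psi_x\cdot\frac{P_x^\circ}{F_x^\circ\sum_uq_uP_u^\circ}.$$

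By conditional independence, $\mathbb E_uh_x=\mathbf 1\{u=x\}$ and $\Gamma(h_x)\le c/F_x^\circ\lesssim e^{-n\varphi_x}$. The statistic

$$g=g_0+\sum_x(\nu_x-\mathbb E_xg_0)\,h_x$$

has the required means. It satisfies (24), because $\sqrt\Gamma$ is a seminorm. ∎

**Lemma 3.** Let $t\in\mathcal D_{\sigma'}$ and $x\ne u$. Let $\tau$ be either $a'_{xu}(t)$ or $\max\{\varphi^Y_x(t),\ t_u+d'_u(T_x)\}$. If $\tau<E_0$, then $x$ and $u$ are joined by a path all of whose edges have $w^Y(t)\le\tau$.

*Proof:* Suppose that $\hat t\in\mathcal D_{\sigma'}$ and $a'_{xu}(\hat t)\le\tau$. Then $x$ and $u$ are joined by a path with $a^Y(\hat t)\le\tau$ on every edge. Otherwise, the set $\mathcal A$ of symbols reachable from $x$ by such paths would satisfy $a'_{\mathcal A}(\hat t)\le\tau<a^Y_{\mathcal A}(\hat t)$. This would be a witness of value less than $E_0$. Taking $\hat t=t$ settles the first choice of $\tau$.

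For the second choice, take $\hat t_v=\min\{t_v,\tau\}$. This vector lies in $\mathcal D_{\sigma'}$: in (7), keep the same $Q$ for symbols $v$ with $t_v<\tau$, and use $Q=\tilde W_v$ for the others. Taking $Q=T_x$ in (5) shows that $a'_{xu}(\hat t)\le\tau$. We obtain a simple path from $x$ to $u$ with $a^Y(\hat t)\le\tau$ on every edge.

Call $v$ *rare* if $t_v\ge\tau$. The endpoint $u$ is not rare, since $d'_u(T_x)>0$. An edge between two non-rare symbols has the same value of $a^Y$ under $t$ and $\hat t$.

Now consider an edge of the path between a rare symbol $v$ and a symbol $z$. Since $\hat t_v=\tau$, the minimizer in (5) must be $Q=W_v$, so $\hat t_z+D(W_v\|W_z)\le\tau$. The rows are distinct. Hence $z$ is not rare, and

$$t_z+D(W_v\|W_z)\le\tau.$$

If $v$ is an interior vertex with neighbors $z$ and $z'$, then $Q=W_v$ gives $a^Y_{zz'}(t)\le\tau$, and we remove $v$ from the path. If $v=x$, then $b^Y_{xz}(t)\le\tau$, because $\varphi_x^Y(t)\le\tau$. The resulting path has the required property. ∎

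**Lemma 4.** There is a constant $c>0$ with the following property. For every $t$ and every statistic $g'$ of $\lceil\rho'n\rceil$ of Eve's antennas, some statistic $g$ of her whole array has the same conditional means and satisfies $\Gamma(g)\lesssim e^{-cn}\Gamma(g')$.

*Proof:* Unprimed quantities refer to Eve's whole array. Apply Lemma 2(i) to $g'$, and apply Lemma 2(ii) with $\mu_x=\nu_x=\mathbb E_xg'$. It then suffices to prove, uniformly in $t$, that

$$w'_{xu}\le a_{xu}-c\quad(x\ne u),\qquad w'_{x\pi(x)}\le\varphi_x-c\quad(\pi(x)\ne x).\tag{26}$$

Put $\zeta=(\rho-\rho')\min_{x\ne u}D(T_x\|T_u)>0$. Choose $\eta>0$ such that $\|Q-T_x\|_1<\eta$ implies

$$|d_u(Q)-d_x(Q)-d_u(T_x)|\le\zeta/8\qquad\text{for all }u.$$

The same bound then holds with primes. We first show that

$$t_u+d'_u(T_x)\le t_x-\zeta/4\ \text{ for some }u\quad\Longrightarrow\quad\varphi'_x\le\varphi_x-c.\tag{27}$$

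Let $Q'$ attain $\varphi'_x$ in (14), and form $Q$ as in (12). In passing from $Q'$ to $Q$, every term of the inner minimum with index other than $x$ increases by at least $\zeta$. The term with index $x$ stays equal to $t_x$. The subtracted term does not increase, by (13).

If $\|Q'-T_x\|_1\ge\eta$, then (13) and Pinsker's inequality show that the subtracted term decreases by a constant. Otherwise, the inner minimum was at most $t_x-\zeta/8$, so it increases by at least $\zeta/8$. This proves (27).

For the second inequality in (26), let $u=\pi(x)\ne x$. By (15),

$$t_u+d'_u(T_x)\le\varphi_x-\zeta\le t_x-\zeta.$$

Thus (27) gives $b'_{xu}\le\varphi_x-c$.

For the first inequality, let $Q$ attain $a=a_{xu}$. If $Q$ is at distance at least $\eta$ from both $T_x$ and $T_u$, Pinsker's inequality gives $a'_{xu}\le a-(\rho-\rho')\eta^2/2$. Otherwise, assume by symmetry that $\|Q-T_x\|_1<\eta$. Then $a\ge t_u+d_u(T_x)-\zeta/8$, and so

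$$t_u+d'_u(T_x)\le a-\zeta/2.$$

If $t_x\le a-\zeta/4$, the choice $T_x$ in (5) gives $a'_{xu}\le a-\zeta/4$. If $t_x>a-\zeta/4$, then (27) and (15) give $\varphi'_x\le a-c$, and hence $b'_{xu}\le a-c$. ∎

*Completion of the Converse:* Put $\beta=e^{-nE_0}$. We show that $\Delta_n\lesssim\beta$.

Let $q\in\mathcal Q_n$ and $f\in[0,1]^m$. By continuity, we may assume that all coordinates of $q$ are positive. Suppose first that $\sigma<\infty$. For each $x$, let $Q$ be the type that contributes most to $q_x$. Then

$$q_x\lesssim e^{-n\tilde d_x(Q)},\qquad q_u\gtrsim q_x\,e^{-n[\tilde d_u(Q)-\tilde d_x(Q)]}\quad\text{for all }u.$$

Divide $q$ by a fixed power of $n$, and write the result as $e^{-nt}$. The first condition in (7) then holds, and the second holds up to $O(\log n/n)$. Passing from $\sigma$ to $\sigma'$ by (12) and (13) absorbs this error, so $t\in\mathcal D_{\sigma'}$. For $\sigma=\infty$, this membership is immediate. By homogeneity, we may assume that $q=e^{-nt}$.

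Let $g$ be the decoder's posterior mean of $f_X$. Put $\mu_x=\mathbb E_xg\in[0,1]$ and $\Gamma_0=\Gamma(g)$. For either choice of $\tau$ in Lemma 3,

$$(\mu_x-\mu_u)^2\lesssim(\Gamma_0+\beta)\,e^{n\tau}.\tag{28}$$

If $\tau<E_0$, this follows by applying (23) along the path. If $\tau\ge E_0$, it follows from $1\le\beta e^{n\tau}$. Taking $u=\pi'(x)$ with the second choice of $\tau$, and using (15), we obtain

$$(\mu_x-\mu_{\pi'(x)})^2\lesssim(\Gamma_0+\beta)\,e^{n\max\{\varphi^Y_x,\ \varphi'_x\}}.\tag{29}$$

This is trivially true when $\pi'(x)=x$.

Define target means $\nu\in[0,1]^m$ as follows.

- If $\varphi_x^Y\le\varphi'_x$, put $\nu_x=\mu_x$. Then (29) gives $(\nu_x-\mu_{\pi'(x)})^2e^{-n\varphi'_x}\lesssim\Gamma_0+\beta$.
- If $\varphi_x^Y>\varphi'_x$, put $\nu_x=\mu_{\pi'(x)}$. Here $(t,x)$ is a symbol witness for $(\sigma',\rho')$, so $q_x^2e^{n\varphi_x^Y}\le\beta$. Then (29) gives $q_x|\nu_x-\mu_x|\lesssim\sqrt{\beta(\Gamma_0+\beta)}$.

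Apply Lemma 2(ii) to $\lceil\rho'n\rceil$ of Eve's antennas. The first sum in (24) is $\lesssim\Gamma_0+\beta$ by (28), and so is the second by the choice of $\nu$. Lemma 4 then gives, for large $n$, a statistic of $\mathbf Z$ with means $\nu$ and weighted variance at most $(\Gamma_0+\beta)/2$. Substituting it in (17), we get

$$\begin{aligned}\mathrm{mmse}^Z(q,f)-\mathrm{mmse}^Y(q,f)&\le2\sum_xq_x|\nu_x-\mu_x|+\tfrac12(\Gamma_0+\beta)-\Gamma_0\\&\le n^c\sqrt{\beta(\Gamma_0+\beta)}-\tfrac12(\Gamma_0+\beta)+\beta\\&\le\big(\tfrac12n^{2c}+1\big)\beta.\end{aligned}$$

Hence, $\Delta_n\lesssim e^{-nE_0}$. If $E_0<\infty$, taking $\gamma=8nE_0$ in (21) gives $C_n^{kl}\lesssim e^{-nE_0}$. If $E_0=\infty$, then $\Delta_n=0$ for all large $n$, and letting $\gamma\to\infty$ gives $C_n^{kl}=0$. Choosing the pair that attains the maximum in (8) at $(\sigma',\rho')$ proves the upper bound in (9). ∎
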